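\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact Kernel-Independent Conditions for Convergence of Adaptive Estimates in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paruchuri, Guo and Kurdila showed that regular visits near finitely many kernel centers persistently excite the span of the corresponding kernel functions. For an unknown function outside that span, they obtained an ultimate error bound whose constant depends on the number of centers. We consider the standard gradient estimator in the full reproducing kernel Hilbert space (RKHS) of a bounded continuous kernel, along a bounded trajectory. We prove that it converges to any unknown function in the RKHS, uniformly on the set $\Omega$ of points whose neighborhoods are visited with bounded gaps. For locally Lipschitz plants we prove a converse over the class of bounded, continuous, strictly positive definite kernels whose RKHS contains the unknown function. Pointwise convergence on a set $S$ holds for all these kernels and all initial estimates if and only if $S\subseteq\Omega$. Convergence in the RKHS norm over $S$ holds in the same sense if and only if, in addition, $S$ is finite or the trajectory is periodic. We also give two error bounds whose constants do not depend on the number of centers. The first is a uniform bound on the positive limit set for the dead-zone law. It needs no excitation, provided the dead zone strictly exceeds the approximation error. The second is an RKHS norm bound for a law with small leakage, valid when the unknown function lies in the closed span of the kernel functions centered in $\Omega$.
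\end{abstract}

\section{Introduction}
An adaptive estimator can reproduce the state of an uncertain differential equation without identifying the unknown nonlinearity. Identification is usually secured by a persistence of excitation (PE) condition \cite{MN,IS}. When the nonlinearity is sought in an RKHS, one would like a condition on the trajectory alone, which can be examined before a kernel is chosen. This paper determines that condition for the gradient estimator.

\subsection{Excitation by Recurrent Trajectories}
Kurdila, Narcowich and Ward \cite{KNW} proved that radial basis functions are persistently excited when their centers are visited regularly. Wang and Hill \cite{WH} developed this idea for recurrent trajectories and lattices of centers. Padoan, Scarciotti and Astolfi \cite{PSA} characterized PE by a rank condition for classes of finite-dimensional autonomous systems.

For the RKHS embedding method, Guo, Paruchuri and Kurdila \cite{GPK} proved that the function error converges on every set that satisfies a partial PE condition. If the RKHS contains enough bump functions, such a set lies in the positive limit set \cite{KGPB}. However, Powell et al.\ \cite{Pow} observed that a subspace that is PE in the RKHS norm has finite dimension. For a strictly positive definite kernel, the theorem of \cite{GPK} therefore covers only finitely many points. The nonparametric laws of Boffi, Tu and Slotine \cite{BTS} control the tracking and prediction errors, which do not by themselves determine the function error. Function-space versions of PE have also been studied for integral learning rules \cite{MHM} and for distributed parameter systems \cite{BSDR}.

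The closest work, and the one we improve, is that of Paruchuri, Guo and Kurdila \cite{PGK}. Its Theorem 4 concerns a trajectory on a compact embedded manifold that spends a fixed amount of time near each of $n$ centers in every time window. The span of the $n$ kernel functions is then PE, so the estimate converges if the unknown function $f$ lies in that span. For general $f$, Theorem 5 of \cite{PGK} uses a dead-zone law and bounds the ultimate error by $\check c(n)$ times the approximation error. The growth of $\check c(n)$ is left open there, so that bound does not show that adding centers reduces the error.

\subsection{Overview of the Results}
Throughout, the trajectory is bounded, the kernel is bounded and continuous, and $f$ belongs to its RKHS. Let $\Omega$ be the set of points whose neighborhoods are all visited with bounded gaps.

The main result is Theorem \ref{thm_main}. Its positive part says that the unmodified gradient law in the full RKHS converges uniformly on $\Omega$, with no residual error and no assumption of finite dimension. Its converse part, for locally Lipschitz plants, shows that no larger set has this property for all strictly positive definite kernels. It also shows that norm convergence over an infinite subset of $\Omega$ holds for all such kernels exactly when the trajectory is periodic. The counterexamples are arbitrarily small uniform perturbations of a given kernel. They do not decide the question for a particular kernel, such as a Mat\'ern kernel.

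Along the way, Corollary \ref{cor_PE} replaces \cite[Theorem 4]{PGK} by a necessary and sufficient condition. We then treat the constant $\check c(n)$. Theorem \ref{thm_dz} shows that any enlargement of the dead zone of \cite{PGK} gives a uniform bound on the whole positive limit set, independent of $n$ and without excitation. Theorem \ref{thm_leak} gives an RKHS norm bound, also independent of $n$, when a small leakage term is used and $f$ lies in the excited subspace defined in Section \ref{sec_exc}.

Section \ref{sec_review} fixes the setting, and Section \ref{sec_exc} identifies the excited subspace. Section \ref{sec_inf} proves the main theorem. Finite-dimensional estimators are studied in Section \ref{sec_fin}, and a quasiperiodic example in Section \ref{sec_ex}.

\section{Background on Adaptive Estimation in RKHS}
\label{sec_review}
\subsection{Kernels and Subspaces}
Let $X\subseteq\R^d$ be closed. The choice of an embedded manifold for $X$ gives the spaces of restrictions used in \cite{PGK}. A kernel $\cK:X\times X\to\R$ is \emph{admissible} if it is symmetric, positive semidefinite, continuous and bounded. We write $\cH$ for its RKHS, $k_y=\cK(y,\cdot)$ and $\bar k=\sup_y\|k_y\|$. Then $g(y)=\ip{g}{k_y}$ for $g\in\cH$, and $y\mapsto k_y$ is continuous.

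For $S\subseteq X$, let $\cH_S$ be the closed span of $\{k_y:y\in S\}$ and let $\Pi_S$ be the orthogonal projection onto it. A function is orthogonal to $\cH_S$ exactly when it vanishes on $S$. Euclidean norms are written $|\cdot|$, and the value of a constant $C$ may change from line to line.

\subsection{The Gradient Estimator}
The plant is
\begin{equation}\label{eq_plant}
\dot x=Ax+Bf(x),
\end{equation}
where $A$ is Hurwitz, $0\ne B\in\R^d$ and $f\in\cH$. We fix a bounded solution $x:[0,\infty)\to X$, which is necessarily Lipschitz in time. Let $U$ be the closure of its range and $\omega$ its positive limit set. Constant solutions count as periodic. We call the plant \emph{locally Lipschitz} if $f$ extends to a locally Lipschitz function on $\R^d$. This is assumed only where stated.

Let $P,Q$ be positive definite with $A^TP+PA=-Q$, and let $\Gamma>0$. With $\tx=x-\hat x$ and $\tf=f-\hat f$, the estimator of \cite{GPK,PGK} is
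\begin{equation}\label{eq_est}
\dot{\hat x}=A\hat x+B\hat f(t,x(t)),\qquad \dot{\hat f}=\Gamma^{-1}k_{x(t)}B^TP\tx .
\end{equation}
Its errors satisfy
\begin{equation}\label{eq_err}
\dot{\tx}=A\tx+B\tf(t,x(t)),\qquad \dot{\tf}=-\Gamma^{-1}k_{x(t)}B^TP\tx .
\end{equation}
The function $V=\tx^TP\tx+\Gamma\|\tf\|^2$ has derivative $-\tx^TQ\tx$. Hence $\tf$ is bounded, and $\tx$ is square integrable and Lipschitz. In particular $\tx(t)\to0$.

If $\chi$ is $C^1$ and vanishes at both ends of a compact interval $J$, integration by parts in the first equation of \eqref{eq_err} gives
\begin{equation}\label{eq_test}
\int_J\chi(t)\tf(t,x(t))\,dt=-|B|^{-2}\int_JB^T(\dot\chi\,\tx+\chi A\tx)\,dt .
\end{equation}

\subsection{Excitation and Visitation}
\begin{definition}
A subspace $G\subseteq\cH$ is \emph{PE} if there are $\Delta,\gamma>0$ such that $\int_t^{t+\Delta}g(x(s))^2ds\ge\gamma\|g\|^2$ for all $t\ge0$ and $g\in G$.
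\end{definition}

\begin{definition}
A set $F\subseteq X$ is \emph{visited with bounded gaps} if there is $\Delta>0$ such that $x([t,t+\Delta])$ meets $F$ for every $t\ge0$. A point is \emph{regularly visited} if each of its neighborhoods is visited with bounded gaps. The set of regularly visited points is denoted by $\Omega$.
\end{definition}

Requiring either property only for $t\ge T$ changes nothing, since $\Delta$ can be replaced by $T+\Delta$. In the second definition, $\Delta$ may depend on the neighborhood in any way.

\section{Exact Condition for Excitation}
\label{sec_exc}
We use the method of limiting equations \cite{Art}. A \emph{limit orbit} is a locally uniform limit $\xi:\R\to\omega$ of translates $x(t_j+\cdot)$ with $t_j\to\infty$. By the Arzel\`a--Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence that produces one. Let $\cN$ be the family of the compact sets $\overline{\xi(\R)}$.

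\begin{lemma}\label{lem_orbits}
(i) A closed set that is visited with bounded gaps meets every $N\in\cN$.

(ii) $\Omega=\bigcap_{N\in\cN}N$. In particular, $\Omega$ is compact.

(iii) If the plant is locally Lipschitz, every $N\in\cN$ is invariant. In that case $\Omega$ is the minimal invariant subset of $\omega$ if there is only one, and is empty otherwise.
\end{lemma}

\begin{proof}
Let $F$ be the set in (i) and let $\xi=\lim x(t_j+\cdot)$. Choose $r_j\in[0,\Delta]$ with $x(t_j+r_j)\in F$. Any limit point $r$ of $(r_j)$ satisfies $\xi(r)\in F$, which proves (i).

Applying (i) to closed balls gives $\Omega\subseteq\bigcap N$. If $y\notin\Omega$, there are $\epsilon>0$ and $t_j\ge j$ such that $|x(t)-y|\ge\epsilon$ on $[t_j-j,t_j+j]$. A limit orbit along these times gives an $N\in\cN$ that omits $y$. This proves (ii).

Limit orbits solve \eqref{eq_plant}. For a locally Lipschitz plant, each $N$ is therefore compact and invariant, and so contains a minimal set. Conversely, the solution through any point of $\omega$ is a limit orbit, so every minimal subset of $\omega$ belongs to $\cN$. Distinct minimal sets are disjoint, and (iii) follows.
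\end{proof}

For example, $\Omega=\omega$ if $\omega$ is a limit cycle or a torus with an irrational flow. If $\omega$ is a homoclinic loop, then $\Omega$ consists of the saddle alone.

Define the \emph{excited subspace}
\[
\cH_*=\bigcap_{N\in\cN}\cH_N\ \supseteq\ \cH_\Omega .
\]
It consists of the directions that satisfy a PE inequality up to an arbitrarily small defect.

\begin{theorem}\label{thm_exc}
An element $h\in\cH$ lies in $\cH_*$ if and only if for every $\varepsilon>0$ there are $\Delta,C>0$ such that
\begin{equation}\label{eq_defect}
\ip hg^2\le\varepsilon^2\|g\|^2+C\int_t^{t+\Delta}g(x(s))^2ds\qquad(t\ge0,\ g\in\cH).
\end{equation}
\end{theorem}

\begin{proof}
Let $h\in\cH_*$ and suppose that the property fails for some $\varepsilon$. Taking $C=j$ and $\Delta=2j$, we find unit vectors $g_j$ and times $t_j\ge j$ with
\[
\ip h{g_j}^2>\varepsilon^2+j\int_{-j}^jg_j(x(t_j+s))^2ds .
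\]
Along a subsequence, $g_j\to g$ weakly and $x(t_j+\cdot)$ converges to a limit orbit $\xi$. Since $k_{x(t_j+s)}\to k_{\xi(s)}$ in norm, we have $g_j(x(t_j+s))\to g(\xi(s))$. The integrals are at most $\|h\|^2/j$, so Fatou's lemma and continuity give $g\circ\xi=0$. Thus $g\perp\cH_N$ for $N=\overline{\xi(\R)}$, and $\ip hg=0$. This contradicts $|\ip hg|\ge\varepsilon$.

Conversely, assume the property, and let $g$ vanish on $N=\overline{\xi(\R)}$, where $\xi=\lim x(t_j+\cdot)$. Putting $t=t_j$ in \eqref{eq_defect} and letting $j\to\infty$ gives $|\ip hg|\le\varepsilon\|g\|$ for every $\varepsilon$. Hence $h\in\cH_N$.
\end{proof}

\begin{corollary}\label{cor_PE}
A finite-dimensional subspace $G\subseteq\cH$ is PE if and only if no nonzero element of $G$ vanishes identically on a member of $\cN$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm_exc} does not use $f\in\cH$, so we may apply the theorem to the RKHS $G$. The stated condition says that the excited subspace of $G$ is all of $G$. If it holds, sum \eqref{eq_defect} over an orthonormal basis of $G$, with $\varepsilon^2=1/(2\dim G)$ and the largest of the windows. This gives PE. Conversely, PE implies \eqref{eq_defect} for all $h,g\in G$.
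\end{proof}

Corollary \ref{cor_PE} contains \cite[Theorem 4]{PGK}. The radius there is chosen so that the matrix $[\cK(x_j,y_i)]$ is invertible whenever each $y_i$ lies in the closed ball about the center $x_i$. By Lemma \ref{lem_orbits}(i), every $N\in\cN$ contains such points $y_1,\dots,y_n$.

\section{Convergence in Infinite Dimensions}
\label{sec_inf}
\subsection{Sufficiency of Regular Visitation}
We first express Theorem \ref{thm_exc} in terms of the state error. The following lemma does not depend on the learning law.

\begin{lemma}\label{lem_obs}
Let $h\in\cH_*$ and $\varepsilon>0$. There are $\Delta,C>0$ such that every continuous, piecewise $C^1$ pair $(\tx,\tf)$ that solves the first equation of \eqref{eq_err} satisfies
\[
|\ip h{\tf(t)}|\le\varepsilon\|\tf(t)\|+C\int_{t-\Delta}^t\big(|\tx|+\|\dot{\tf}\|\big)\,ds\qquad(t\ge\Delta).
\]
\end{lemma}

\begin{proof}
By Theorem \ref{thm_exc} there are $\Delta_1,C_1>0$ such that, for $t\ge\Delta_1$ and $g\in\cH$,
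\[
|\ip hg|\le\tfrac\varepsilon2\|g\|+C_1\max_{t-\Delta_1\le s\le t}|g(x(s))| .
\]
The map $s\mapsto k_{x(s)}$ is uniformly continuous. Choose $\delta>0$ so that $\|k_{x(r)}-k_{x(s)}\|\le\varepsilon/(2C_1)$ for $|r-s|\le\delta$. Put $\Delta=\Delta_1+\delta$ and $g=\tf(t)$. For $s\in[t-\Delta_1,t]$ and $r\in[s-\delta,s]$,
\[
|g(x(s))-\tf(r,x(r))|\le\frac{\varepsilon}{2C_1}\|g\|+\bar k\int_{t-\Delta}^t\|\dot{\tf}\| .
\]
Fix a smooth probability density $\chi$ supported in $[-\delta,0]$, and average over $r$ with weight $\chi(r-s)$. By \eqref{eq_test}, the average of $\tf(r,x(r))$ has modulus at most $C\int_{t-\Delta}^t|\tx|$. This bounds $|g(x(s))|$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm_suff}
For every admissible kernel, every solution of \eqref{eq_err} has the following properties.

(i) $\ip h{\tf(t)}\to0$ for all $h\in\cH_*$, and $\tf(t,\cdot)\to0$ uniformly on $\Omega$.

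(ii) If $p$ is a periodic solution of \eqref{eq_plant} with orbit $S\subseteq X$ and $\int_0^\infty\|k_{x(t)}-k_{p(t)}\|\,dt<\infty$, then $\|\Pi_S\tf(t)\|\to0$.
\end{theorem}

\begin{proof}
(i) We know that $\tf$ is bounded and that $\|\dot{\tf}\|\le C|\tx|\to0$. Lemma \ref{lem_obs} gives $\limsup|\ip h{\tf(t)}|\le\varepsilon\sup\|\tf\|$ for every $\varepsilon>0$. Since $\tf$ is bounded, the convergence is uniform for $h$ in a compact subset of $\cH_*$. The set $\{k_y:y\in\Omega\}$ is such a subset.

(ii) Let $\mathcal U(t,s)$ be the evolution operator of \eqref{eq_err} with $p$ in place of $x$. It is a contraction in the norm $\sqrt V$. It preserves $\mathcal Z=\R^d\times\cH_S$ and is the identity on the orthogonal complement of $\mathcal Z$. Let $\mathcal M$ be its restriction to $\mathcal Z$ over the first period.

For initial data in the unit ball, the increment of $\tf$ over one period lies in a fixed multiple of the closed absolutely convex hull of $\{k_y:y\in S\}$. This hull is compact. Hence $\mathcal M-I$ is compact, and the complexification of $\mathcal M$ has countable spectrum. Part (i), applied to $p$, shows that $\mathcal M^n\to0$ weakly. Thus $\mathcal M^*$ has no eigenvalue of modulus one.

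We now use \cite[Theorem 5.1]{AB}: if a power-bounded operator has countably many spectral points on the unit circle, and its adjoint has no eigenvalue there, then its powers tend to zero strongly. It follows that the $\mathcal Z$-component of $\mathcal U(t,s)z$ tends to zero as $t\to\infty$, for all $s$ and $z$.

Finally, for the bounded solution $z=(\tx,\tf)$ along $x$, variation of constants gives
\[
\|z(t)-\mathcal U(t,s)z(s)\|\le C\int_s^\infty\|k_{x(r)}-k_{p(r)}\|\,dr .
\]
Project onto $\mathcal Z$, let $t\to\infty$, and then let $s\to\infty$.
\end{proof}

Part (ii) covers periodic trajectories. It also covers exponential convergence to a limit cycle with asymptotic phase when $y\mapsto k_y$ is H\"older continuous, as it is for Mat\'ern kernels.

\subsection{A Perturbation of the Kernel}
For the converse we add small features to the kernel, which turn the error from one direction to another at almost no cost in $V$. Slow rotation through successive planes is also the mechanism behind the divergent products of projections of Hundal \cite{Hun} and of Kopeck\'a and Paszkiewicz \cite{KP}. Here the trajectory is prescribed, and the rotation must take place in the presence of the original kernel.

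For a bounded continuous map $\phi:X\to\ell^2$, put
\[
\cK'(y,z)=\cK(y,z)+\ip{\phi(y)}{\phi(z)},\qquad\kappa(y)=(k_y,\phi(y))\in\cH\oplus\ell^2 .
\]
The kernel $\cK'$ is admissible, and it is strictly positive definite if $\cK$ is. The formula $(Lw)(y)=\ip w{\kappa(y)}$ defines a contraction $L$ from $\cH\oplus\ell^2$ onto the RKHS $\cH'$ of $\cK'$. It sends $\kappa(y)$ to $\cK'(y,\cdot)$ and is isometric on the closed span of the vectors $\kappa(y)$. Also $f=L(f,0)\in\cH'$. If
\begin{equation}\label{eq_lift}
\dot{\tx}=A\tx+B\ip w{\kappa(x(t))},\qquad\dot w=-\Gamma^{-1}\kappa(x(t))B^TP\tx ,
\end{equation}
then $\tx$ and $\tf=Lw$ solve \eqref{eq_err} for $\cK'$. We regard $\ell^2$ as a subspace of $\cH\oplus\ell^2$.

Let $\epsilon_1\le1/2$ be the reciprocal of an integer, and set
\[
\epsilon_{j+1}=\epsilon_j^2,\qquad m_j=\epsilon_j^{-4},\qquad T_j=\epsilon_j^{-12},\qquad R=\bar k+2 .
\]
Note that $\sum_{i\ge j}\epsilon_i\le2\epsilon_j$. The construction starts from the following data:
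\begin{itemize}
\item intervals $J_j=[s_j,t_j]\subset[0,\infty)$ of length $T_j$, for $j\ge1$, with $t_j\le s_{j+1}$;
\item unit vectors $u_0,u_1,\dots$ in $\ell^2$ with $u_{j-1}\perp u_j$;
\item a continuous map $\psi_0:X\to\ell^2$ with $\sup\|\psi_0\|\le1$.
\end{itemize}
We build $\phi=\sum_{j\ge0}\psi_j$ inductively, with $\sup\|\psi_j\|\le\epsilon_j$ for $j\ge1$. At stage $j\ge1$, the map $\kappa_j(y)=(k_y,\sum_{i<j}\psi_i(y))$ is known and has norm at most $R$.

\emph{Step 1: choice of a frequency.} Let $\zeta_j:\R\to[0,1]$ be smooth, supported in $J_j$ and equal to one on $[s_j+1,t_j-1]$, with bounds on its derivatives that do not depend on $j$. Divide $J_j$ into consecutive blocks $I$ of length $m_j$. On each block, the functions $\sin(\pi l(t-s_j)/m_j)$, $1\le l\le m_j$, are orthogonal and have squared norm $m_j/2$. Let $\chi_{j,l}$ be their products with $\zeta_j$. Bessel's inequality gives
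\[
\sum_{l=1}^{m_j}\Big\|\int_I\chi_{j,l}(t)\kappa_j(x(t))\,dt\Big\|^2\le R^2m_j^2 .
\]
The average of these norms over $l$ is thus at most $Rm_j^{1/2}$. Summing over the $T_j/m_j$ blocks, we find one function $\chi_j=\chi_{j,l}$ with
\begin{equation}\label{eq_bessel}
\sum_I\Big\|\int_I\chi_j(t)\kappa_j(x(t))\,dt\Big\|\le RT_j\epsilon_j^2 .
\end{equation}
The frequencies are at most $\pi$, so each derivative of $\chi_j$ is bounded uniformly in $j$. Moreover $\int\chi_j^2\ge T_j/2-2\ge T_j/4$.

\emph{Step 2: the rotation.} Let $\nu_j=\pi/(2\int\chi_j^2)\le2\pi/T_j$. On $J_j$ define $\theta(t)=\nu_j\int_{s_j}^t\chi_j^2$ and
\[
q=\cos\theta\,u_{j-1}+\sin\theta\,u_j,\qquad a_j=\epsilon_j\chi_j\,(-\sin\theta\,u_{j-1}+\cos\theta\,u_j).
\]
Set $a_j=0$ outside $J_j$. Set $q=u_0$ on $[0,s_1]$ and $q=u_j$ on $[t_j,s_{j+1}]$. Then $q(t)\perp a_j(t)$ for all $t$, and
\begin{equation}\label{eq_qdot}
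\dot q=(\nu_j/\epsilon_j)\,\chi_ja_j\quad\text{on }J_j .
\end{equation}

\emph{Step 3: the new feature.} Choose a continuous map $\psi_j:X\to\spn\{u_{j-1},u_j\}$ with $\sup\|\psi_j\|\le\epsilon_j$ and $\psi_j(x(t))=a_j(t)$ on $J_j$. Its existence, and further requirements on it, are dealt with in each application.

\begin{lemma}\label{lem_rot}
Suppose that the construction has been carried out and that
\begin{equation}\label{eq_orth}
q(t)\perp\psi_j(x(t))\quad\text{for all }j\ge0\text{ and }t\ge0 .
\end{equation}
Then the solution of \eqref{eq_lift} with $\tx(0)=0$ and $w(0)=u_0$ satisfies $\|w(t)\|\le1$ and
\[
\|w(t_j)-u_j\|^2\le C_*\epsilon_1\qquad(j\ge1),
\]
where $C_*$ depends only on $A,B,P,Q,\Gamma$ and $\bar k$.
\end{lemma}

\begin{proof}
The Lyapunov identity for \eqref{eq_lift} gives $\|w\|\le1$ and $\|\tx\|_{L^2}+\|\dot w\|_{L^2}\le C$. By \eqref{eq_orth} we have $\dot w\perp q$. Hence $\ip wq$ is constant between the intervals, and by \eqref{eq_qdot} its change over $J_j$ is
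\begin{equation}\label{eq_change}
\frac{\nu_j}{\epsilon_j}\int_{J_j}\chi_j\ip w{a_j}\,dt .
\end{equation}
On $J_j$ we write $a_j=\kappa(x)-\kappa_j(x)-\sum_{i>j}\psi_i(x)$ and estimate the three resulting integrals.

For the first, \eqref{eq_test} gives
\[
\Big|\int_{J_j}\chi_j\ip w{\kappa(x)}\Big|\le C\int_{J_j}|\tx|\le C\sqrt{T_j}.
\]
For the second, replace $w$ on each block by its value at the left end. The error of this replacement is at most $\int_I\|\dot w\|$ at each time, so \eqref{eq_bessel} gives
\[
\Big|\int_{J_j}\chi_j\ip w{\kappa_j(x)}\Big|\le RT_j\epsilon_j^2+Rm_j\int_{J_j}\|\dot w\|\le RT_j\epsilon_j^2+Cm_j\sqrt{T_j}.
\]
The third is at most $2\epsilon_j^2T_j$ in modulus.

Since $m_j\sqrt{T_j}=T_j\epsilon_j^2$ and $\nu_j\le2\pi/T_j$, the quantity \eqref{eq_change} has modulus at most $C\epsilon_j$. Summing over the intervals yields $\ip{w(t_j)}{u_j}\ge1-2C\epsilon_1$. The claim follows because $\|w(t_j)\|\le1$.
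\end{proof}

\subsection{Necessary and Sufficient Conditions}
We say that a convergence statement holds \emph{for every kernel} if it holds for the estimator \eqref{eq_est}, from all initial estimates, for every strictly positive definite admissible kernel whose RKHS contains $f$. This class is not empty, since a Gaussian kernel can be added to $\cK$.

\begin{theorem}\label{thm_main}
Let the plant be locally Lipschitz, let $x$ be a bounded solution, and let $S\subseteq X$ be nonempty.

(a) The error $\tf(t,\cdot)$ tends to zero pointwise on $S$ for every kernel if and only if $S\subseteq\Omega$. The convergence is then uniform on $S$.

(b) We have $\|\Pi_S\tf(t)\|\to0$ for every kernel if and only if $S\subseteq\Omega$ and either $S$ is finite or $x$ is periodic.

When the condition in (a) or (b) fails, every kernel of the class is a uniform limit of kernels of the class for which the corresponding convergence fails from some initial estimate.
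\end{theorem}

\begin{proof}
Sufficiency in (a) is Theorem \ref{thm_suff}(i). That result also gives sufficiency in (b) for finite $S$, since $\cH_S$ then has finite dimension. For periodic $x$, apply Theorem \ref{thm_suff}(ii) with $p=x$.

For necessity, fix a kernel $\cK$ of the class. By uniqueness of solutions, a nonperiodic $x$ is injective. It then maps each compact interval homeomorphically onto a compact arc, so $\psi_j\circ x$ may be prescribed there as any continuous function. Continuous data of norm at most $\epsilon_j$ on a closed set extend to a map $\psi_j$ as in Step 3, by Tietze's theorem followed by radial retraction onto a disc.

\emph{Necessity in (a).} Let $y\in S\setminus\Omega$. By Lemma \ref{lem_orbits} there is an invariant $N\in\cN$ with $y\notin N$. Put $D=\dist(\cdot,N)$ and $d_0=D(y)/2$. Let $b,b_0,b_1,\dots$ be orthonormal in $\ell^2$, fix $0<\gamma\le1$, and define
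\[
\psi_0=\gamma\min\{1,(D/d_0-1)_+\}\,b .
\]
Thus $\psi_0(y)=\gamma b$, and $\psi_0=0$ where $D\le d_0$.

If the trajectory meets $N$, it lies in $N$. With $\phi=\psi_0$, the constant pair $(0,b)$ then solves \eqref{eq_lift}, and $\tf(t,y)=\gamma$ for all $t$.

Suppose that the trajectory avoids $N$. Since $N\subseteq\omega$, it is not periodic. Choose $\epsilon_1$ so small that $R\sqrt{C_*\epsilon_1}\le\gamma/2$. By the definition of $\cN$, there are arbitrarily late intervals of any given length on which $D(x(t))$ is as small as we wish. We can therefore choose, inductively, intervals $I_i=J_{2i-1}\cup J_{2i}$ with $t_{2i-1}=s_{2i}$, and numbers $d_0>d_1>\dots>0$, such that
\[
x(I_i)\subset O_i:=\{z\in X:d_i<D(z)<d_{i-1}\}\qquad(i\ge1).
\]
Take $u_{2i-1}=b$ and $u_{2i}=b_i$, with $u_0=b_0$. For $j\in\{2i-1,2i\}$, require in Step 3 that
\[
\psi_j=0\ \text{ on }X\setminus O_i,\qquad\psi_j(x(t))=a_j(t)\ \text{ for }0\le t\le t_{2i+2}.
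\]
These prescriptions are made on two closed sets. They agree on the intersection, because $a_j(t)=0$ when $x(t)\notin O_i$.

We check \eqref{eq_orth} for this $j$. For $t\le t_{2i+2}$ it follows from $q\perp a_j$. For later $t$, the vector $q(t)$ is orthogonal to $b_{i-1}$ and $b_i$. It is also orthogonal to $b$ unless $t\in I_{i'}$ for some $i'>i$, and in that case $\psi_j(x(t))=0$. Likewise, $\psi_0(x(t))$ is a multiple of $b$ that vanishes on every $I_i$, so \eqref{eq_orth} holds for $j=0$.

The point $y$ lies in no $O_i$, so $\phi(y)=\gamma b$. Lemma \ref{lem_rot} gives, for every $i$,
\[
\tf(t_{2i-1},y)=\ip{w(t_{2i-1})}{\kappa(y)}\ge\gamma-R\sqrt{C_*\epsilon_1}\ge\gamma/2 .
\]

\emph{Necessity in (b).} Convergence of $\Pi_S\tf$ to zero implies pointwise convergence on $S$, so $S\subseteq\Omega$ is necessary by (a). It remains to treat an infinite set $S\subseteq\Omega$ and a nonperiodic trajectory.

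Take $\psi_0=0$, orthonormal vectors $u_j$, and adjacent intervals with $s_1=0$ and $s_{j+1}=t_j$. Let $C_*\epsilon_1\le1/4$. Put $J_j^*=J_{j-1}\cup J_j\cup J_{j+1}$, where $J_0=\emptyset$, and require
\begin{equation}\label{eq_three}
\psi_j(x(t))=a_j(t)\quad\text{for }t\in J_j^* .
\end{equation}
Outside $J_j^*$, the vector $q(t)$ is orthogonal to $u_{j-1}$ and $u_j$. Hence \eqref{eq_orth} holds.

Since $\Omega$ is compact, $S$ has an accumulation point. By injectivity, this point belongs to only finitely many of the compact arcs $x(J_j^*)$. For every other $j$ we can choose distinct points $y_j,z_j\in S\setminus x(J_j^*)$ so close to it that $\|\kappa_j(y_j)-\kappa_j(z_j)\|\le\epsilon_j^2$. In Step 3 we then also require
\[
\psi_j(y_j)=\epsilon_ju_j,\qquad\psi_j(z_j)=0 .
\]
The vector $h_j=(\kappa(y_j)-\kappa(z_j))/\epsilon_j$ satisfies $\|h_j-u_j\|\le5\epsilon_j$. Moreover $Lh_j\in\cH'_S$, $\|Lh_j\|=\|h_j\|$ and $\ip{Lw}{Lh_j}=\ip w{h_j}$. By Lemma \ref{lem_rot},
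\[
\liminf_{j\to\infty}\|\Pi_S\tf(t_j)\|\ge\liminf_{j\to\infty}\frac{\ip{w(t_j)}{h_j}}{\|h_j\|}\ge\frac12 .
\]

In all cases $\sup|\cK'-\cK|\le\sup\|\phi\|^2$, and this can be made arbitrarily small through the choice of $\gamma$ and $\epsilon_1$.
\end{proof}

Remarks on Theorem \ref{thm_main}:
\begin{enumerate}
\item Regular visitation enters \cite{PGK} as a sufficient condition for a finite-dimensional problem. Part (a) shows that it suffices in the full RKHS, and that no weaker condition on the trajectory can serve all kernels.
\item Part (b) shows that the passage from finitely to infinitely many centers preserves norm convergence, for all kernels, only on periodic trajectories.
\item A particular kernel may do better. For instance, Theorem \ref{thm_suff}(i) gives convergence at every $y$ with $k_y\in\cH_*$, whether or not $y$ is visited.
\end{enumerate}

\section{Bounds Independent of the Number of Centers}
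\label{sec_fin}
\subsection{The Dead-Zone Law}
Let $G$ be a closed subspace of $\cH$, such as the span of $n$ kernel functions. Let $\Pi$ be the orthogonal projection onto $G$, and put $v=f-\Pi f$. For $\lambda,\Phi>0$, the estimator of \cite[Theorem 5]{PGK} is
\begin{equation}\label{eq_dz}
\dot{\hat x}=Ax+\lambda\tx+B\hat f(t,x(t)),\qquad\dot{\hat f}=\Gamma^{-1}\Pi k_{x(t)}B^T\tx_D,\qquad\hat f(0)\in G,
\end{equation}
where $(\tx_D)_i=\operatorname{sgn}(\tx_i)(|\tx_i|-\Phi)_+$. Define
\[
\eta=\frac{\lambda\Phi}{|B|_\infty},\qquad\rho^2=\|\tf(0)\|^2+\frac{|\tx(0)|^2}{\Gamma},\qquad\mu(\delta)=\sup_{|t-s|\le\delta}\|k_{x(t)}-k_{x(s)}\| .
\]
The modulus $\mu(\delta)$ does not depend on $G$ and tends to zero with $\delta$. It is classical that a strict dead zone makes the parameters converge to some limit \cite{IS}. We use that fact in place of excitation.

\begin{theorem}\label{thm_dz}
Suppose that $\eta>\|v\|_{C(U)}$. Then $\limsup|\tx(t)|_\infty\le\Phi$, and $\hat f(t)$ converges in norm to a limit $\hat f_\infty$ that satisfies
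\begin{equation}\label{eq_dzbound}
\max_{y\in\omega}|f(y)-\hat f_\infty(y)|\le\eta+\inf_{\delta>0}\Big\{\frac{2\eta}{\lambda\delta}+\rho\,\mu(\delta)\Big\}.
\end{equation}
If $G$ has finite dimension and no nonzero element of $G$ vanishes on $\omega$, then also $\|\Pi f-\hat f_\infty\|\le c\,\eta$, where $c$ depends only on $G$, $\lambda$ and the trajectory.
\end{theorem}

\begin{proof}
We have $\dot{\tx}=-\lambda\tx+B\tf(t,x(t))$ and $\tf-\Pi\tf=v$. The function $W=|\tx_D|^2+\Gamma\|\tf\|^2$ is $C^1$, and
\[
\tfrac12\dot W=-\lambda\tx_D^T\tx+v(x)B^T\tx_D\le-|B|_\infty\big(\eta-\|v\|_{C(U)}\big)|\tx_D|_1 .
\]
Hence $\|\tf\|\le\rho$ and $\tx_D$ is integrable. So $\dot{\hat f}$ is integrable and $\hat f$ converges. Since $\tx_D$ is also Lipschitz, it tends to zero, which gives the bound on $\tx$.

Let $g=f-\hat f_\infty$ and let $\xi=\lim x(t_j+\cdot)$ be a limit orbit. Take a component $i$ with $|B_i|=|B|_\infty$, integrate the equation for $\tx_i$ over $[t_j,t_j+\delta]$, and let $j\to\infty$. This gives
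\begin{equation}\label{eq_avg}
\Big|\int_0^\delta g(\xi(s))\,ds\Big|\le\eta\Big(\delta+\frac2\lambda\Big).
\end{equation}
Every $y\in\omega$ equals $\xi(0)$ for some limit orbit, and then $|g(\xi(s))-g(y)|\le\rho\mu(\delta)$ on $[0,\delta]$. This proves \eqref{eq_dzbound}.

For the last claim, let $[h]$ be the supremum of $|\int_0^\delta h(\xi(s))\,ds|$ over all limit orbits and $0<\delta\le1$. If $[h]=0$, then $h$ vanishes on $\omega$. Thus $[\,\cdot\,]$ is a norm on $G$, equivalent to the RKHS norm. By \eqref{eq_avg}, the element $\Pi f-\hat f_\infty=g-v$ of $G$ satisfies $[g-v]\le(2+2/\lambda)\eta$.
\end{proof}

Remarks on Theorem \ref{thm_dz}:
\begin{enumerate}
\item The width used in \cite{PGK} is $|B|\,\|v\|_{C(U)}/\lambda$, and every larger width satisfies our hypothesis. We make no claim when $\eta=\|v\|_{C(U)}$. At this price, the last assertion recovers the estimate of \cite[Theorem 5]{PGK} with no bound on the gaps between visits.
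\item If $\hat x(0)=x(0)$ and $\hat f(0)=0$, then $\rho=\|f\|$, and \eqref{eq_dzbound} depends on $G$ only through the choice of $\eta$. As the centers fill $U$ we may let $\eta\to0$, and the bound tends to zero. If $\mu(\delta)\le\Lambda\delta$, it is at most $\eta+(8\Lambda\rho\eta/\lambda)^{1/2}$.
\end{enumerate}

\subsection{The Law with Leakage}
The obstruction in Theorem \ref{thm_main}(b) can be removed by the $\sigma$-modification \cite{IS}. The use of a vanishing coefficient to obtain norm convergence follows Halpern \cite{Hal}.

Let $G_t$ be a nondecreasing family of closed subspaces that changes finitely often on bounded intervals. Write $\Pi_t$ for the projections and $v_t=f-\Pi_tf$. Keep the observer in \eqref{eq_est} and use the law
\begin{equation}\label{eq_leak}
\dot{\hat f}=\Gamma^{-1}\Pi_tk_{x(t)}B^TP\tx-\sigma(t)\hat f,\qquad\hat f(0)\in G_0,
\end{equation}
where $\sigma$ is continuous and positive with $\int_0^\infty\sigma=\infty$. Let $\lambda_Q$ be the least eigenvalue of $Q$, and put
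\[
\beta=\limsup_{t\to\infty}\frac{v_t(x(t))^2}{\sigma(t)} .
\]

\begin{theorem}\label{thm_leak}
Suppose that $f\in\cH_*$. For every $\varepsilon>0$ there is $\sigma_0>0$, independent of the subspaces and of the initial estimates, such that $\limsup\sigma(t)<\sigma_0$ implies
\[
\limsup_{t\to\infty}\|f-\hat f(t)\|^2\le\varepsilon+\frac{4|PB|^2}{\Gamma\lambda_Q}\,\beta .
\]
\end{theorem}

\begin{proof}
We may assume that $\beta<\infty$. All inequalities below are for large $t$. The constants $C$ do not depend on $G_t$, $\sigma$, $\sigma_0$, $\beta$ or the initial estimates. We use twice the following consequence of $\int\sigma=\infty$: if $\dot W\le-\sigma(W-b(t))$, then $\limsup W\le\limsup b$.

Since $\hat f(t)\in G_t$, we have $\tf-\Pi_t\tf=v_t$, and hence
\[
\dot V=-\tx^TQ\tx+2v_t(x)B^TP\tx+2\sigma\Gamma\big(\ip{\tf}f-\|\tf\|^2\big).
\]
Put $c_1=2|PB|^2/\lambda_Q$ and take $\sigma_0\le\lambda_Q/(4\|P\|)$. Young's inequality gives
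\begin{equation}\label{eq_Vleak}
\dot V\le-\sigma V-\frac{\lambda_Q}4|\tx|^2+c_1v_t(x)^2+\sigma\Gamma\big(2\ip{\tf}f-\|\tf\|^2\big).
\end{equation}
The last bracket is at most $\|f\|^2$. Thus $\limsup V\le c_1\beta+\Gamma\|f\|^2$, so eventually $\|\hat f\|\le C(1+\beta)$ and $\|\dot{\tf}\|\le C|\tx|+C\sigma_0(1+\beta)$.

Apply Lemma \ref{lem_obs} with $h=f$ and tolerance $\sqrt{\varepsilon/2}$, and let $Y(t)=\int_{t-\Delta}^t|\tx|^2$. Completing the square in $\|\tf\|$, we obtain
\begin{equation}\label{eq_bracket}
2\ip{\tf}f-\|\tf\|^2\le\frac\varepsilon2+C\sqrt Y+C\sigma_0(1+\beta).
\end{equation}
To absorb the term $\sqrt Y$, define
\[
Z(t)=\frac{\lambda_Q}{4\Delta}\int_{t-\Delta}^t(s-t+\Delta)|\tx(s)|^2ds .
\]
Then $0\le Z\le\lambda_QY/4$ and $\dot Z=\lambda_Q|\tx|^2/4-\lambda_QY/(4\Delta)$. If also $\sigma_0\le1/(2\Delta)$, then $\sigma Z\le\lambda_QY/(8\Delta)$. Moreover $C\sigma\Gamma\sqrt Y\le\lambda_QY/(8\Delta)+C\sigma\sigma_0$. Combining these facts with \eqref{eq_Vleak} and \eqref{eq_bracket} yields
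\[
\frac d{dt}(V+Z)\le-\sigma(V+Z)+c_1v_t(x)^2+\sigma\Big(\frac{\Gamma\varepsilon}2+C\sigma_0(1+\beta)\Big).
\]
Hence $\limsup V\le c_1\beta+\Gamma\varepsilon/2+C\sigma_0(1+\beta)$. It remains to decrease $\sigma_0$ until $C\sigma_0\le\min\{c_1,\Gamma\varepsilon/2\}$, and to divide by $\Gamma$.
\end{proof}

The hypothesis $f\in\cH_*$ holds if $f\in\cH_\Omega$. It holds for every $f\in\cH$ if $X=\Omega$, as happens when $X$ is a compact invariant manifold with a minimal flow. The selection rule in the next corollary is a continuous-time form of the test of Engel, Mannor and Meir \cite{EMM}.

\begin{corollary}\label{cor_leak}
Let $f\in\cH_*$.

(i) Take $\sigma(t)=1/(1+t)$ and $G_0=\spn\{k_{x(0)}\}$. Adjoin $k_{x(t)}$ whenever its squared distance to the current subspace reaches $\sigma(t)$. Then each $G_t$ has finite dimension, and $\|f-\hat f(t)\|\to0$.

(ii) Let $y_1,y_2,\dots$ be a dense sequence in $\omega$, let $G^n=\spn\{k_{y_1},\dots,k_{y_n}\}$, and let $p_n=\max_{y\in\omega}\dist(k_y,G^n)$. Then $p_n\to0$. Choose constants $\sigma_n>0$ with $p_n^2\le\sigma_n\to0$, and let $\hat f_n$ solve \eqref{eq_leak} with $G_t=G^n$ and $\sigma=\sigma_n$. Then
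\[
\lim_{n\to\infty}\limsup_{t\to\infty}\|f-\hat f_n(t)\|=0 .
\]
\end{corollary}

\begin{proof}
In both parts we use the inequality $|v_t(y)|\le\|v_t\|\dist(k_y,G_t)$ and the inclusion $\cH_*\subseteq\cH_\omega$.

(i) The vectors adjoined up to time $T$ lie in a compact set and are $\sqrt{\sigma(T)}$-separated, so there are finitely many. We have $\dist(k_{x(t)},G_t)^2\le\sigma(t)\to0$, so the closure of $\bigcup_tG_t$ contains $\cH_\omega$. Thus $v_t(x(t))^2/\sigma(t)\le\|v_t\|^2\to0$. Theorem \ref{thm_leak} applies with $\beta=0$ and every $\varepsilon$.

(ii) Density and compactness give $p_n\to0$ and $\dist(f,G^n)\to0$. Since $x(t)$ approaches $\omega$, the $n$th estimator has $\beta\le\dist(f,G^n)^2$. For each $\varepsilon$ we have $\sigma_n<\sigma_0$ for large $n$, and the claim follows.
\end{proof}

\section{Example}
\label{sec_ex}
Consider $n\ge2$ undamped oscillators $\dot x=A_0x$ in $\R^{2n}$, with unit amplitudes and rationally independent frequencies $\alpha_1,\dots,\alpha_n$. The orbit is dense in an embedded torus $M\cong\R^n/\mathbb Z^n$, on which we may write $x(t)=t\alpha$. With $B=(0,1,\dots,0,1)^T$ the pair $(A_0,B)$ is controllable. Hence the system has the form \eqref{eq_plant} with $A$ Hurwitz and $f$ linear. Take $X=M$ and $\cK(y,z)=e^{-|y-z|^2}+y^Tz$, so that $f\in\cH$.

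Here $\Omega=M$. The space $\cH$ has infinite dimension and is therefore not PE. Nevertheless the gradient estimate converges uniformly on $M$, by Theorem \ref{thm_suff}, and the estimate of Corollary \ref{cor_leak}(i) converges in norm. Both statements hold for every admissible kernel whose RKHS contains $f$. We now show that, without leakage, norm convergence can fail even for typical frequencies and kernels of any prescribed finite smoothness.

\begin{proposition}
Let $r\ge1$ be an integer and let $n>48r+1$. For almost every $\alpha\in\R^n$ there is $\phi\in C^r(M,\ell^2)$ such that, for the kernel $\cK'$, some solution of \eqref{eq_est} has no limit in the RKHS norm.
\end{proposition}

\begin{proof}
For $0\ne m\in\mathbb Z^n$, the directions $\alpha/|\alpha|$ with $\dist(m,\R\alpha)<|m|^{-2/(n-1)}$ have measure $O(|m|^{-n-1})$. By the Borel--Cantelli lemma, almost every $\alpha$ admits $c>0$ such that
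\begin{equation}\label{eq_dioph}
\dist(m,\R\alpha)\ge c|m|^{-2/(n-1)}\qquad(0\ne m\in\mathbb Z^n).
\end{equation}

Use the data from the proof of necessity in Theorem \ref{thm_main}(b), omitting the points $y_j,z_j$. We have $t_{j+1}\le2\epsilon_j^{-24}$. Let $\rho_j=c'\epsilon_j^{48/(n-1)}$, and consider the map $(t,z)\mapsto t\alpha+z\in M$ on the tube
\[
-1<t<t_{j+1}+1,\qquad z\perp\alpha,\qquad|z|<\rho_j .
\]
Two points with the same image differ by an integer vector of length $O(\epsilon_j^{-24})$ within $2\rho_j$ of $\R\alpha$. By \eqref{eq_dioph}, the map is injective for a small $c'>0$ that does not depend on $j$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one near $0$ and vanishes on $[1/2,\infty)$. Define $\psi_j(t\alpha+z)=\zeta(|z|/\rho_j)a_j(t)$ on the image of the tube, and $\psi_j=0$ elsewhere. This map meets the requirements of Step 3 and \eqref{eq_three}. Each derivative of $a_j$ is $O(\epsilon_j)$, so
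\[
\|\psi_j\|_{C^r}\le C\epsilon_j^{\,1-48r/(n-1)} .
\]
These bounds are summable, and thus $\phi\in C^r$.

Lemma \ref{lem_rot} gives $\|w(t_j)-u_j\|\le1/2$, so $\|w(t_i)-w(t_j)\|\ge\sqrt2-1$ for $i\ne j$. By \eqref{eq_lift}, these differences lie in the closed span of the vectors $\kappa(y)$, where $L$ is isometric. Hence $\hat f=f-Lw$ has no norm limit.
\end{proof}

\section{Conclusion}
For bounded trajectories of locally Lipschitz plants, the regularly visited points are exactly those at which the RKHS gradient estimator converges for every kernel in the class considered. Norm convergence over infinitely many of these points holds for every such kernel exactly when the trajectory is periodic. A strict dead zone gives a uniform error bound that does not depend on the number of centers, and small leakage does the same in the RKHS norm when the unknown function lies in the excited subspace. We have not obtained rates of convergence in time. We also leave open whether norm convergence can fail for an unperturbed Mat\'ern or Gaussian kernel.

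\end{document}
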